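# Stability Despite Recurrence: A Sharp, Dimension-Free Error Bound for Randomly Perturbed Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning dynamics in network zero-sum games need not converge, but their limit sets lie on the face spanned by an exact equilibrium. A prediction of this kind is only as reliable as that equilibrium is stable, and in the worst case it is arbitrarily unstable.

We determine how unstable it can be after a random perturbation. Take any monotone game with a continuous payoff field on a compact convex strategy space $X$, and add an independent $N(0,\sigma^2)$ bonus to each coordinate of the field. With probability $1-\delta$ the equilibrium is unique, and every further change $r$ of the bonuses moves it by at most $O(w(X)/(\sigma\delta))\,|r|$, where $w(X)$ is the Gaussian width. The bound involves neither the payoffs nor the dimension. As $\delta\to0$ it is optimal, up to an absolute constant, for every polytope $X$. If the field is $L$-Lipschitz, restarted extragradient learning therefore converges linearly, halving its error every $O(1+Lw(X)/(\sigma\delta))$ rounds. If in addition the strategy sets are simplices, the agents compute exactly the smallest face that contains the replicator limit sets, in a number of rounds nearly linear in the number of agents.

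## 1 Introduction

Decentralized competition often fails to settle. In zero-sum games and their network extensions, standard learning dynamics are recurrent [18, 14], and simulations show chaotic orbits already in Rock-Paper-Scissors [20]. Piliouras and Shamma [18] showed that useful predictions remain possible. All interior replicator orbits approach the face spanned by an equilibrium of maximum support. That face can be found by linear programming, and optimizing a feature over it bounds the long-run values of the feature.

This method needs an *exact* equilibrium, which raises three questions. Do its predictions survive errors in the payoffs? Can the agents obtain them by learning, without a central solver? And does the method extend to other classes of games, as [18] asks about its computation of supports?

All three depend on the *sensitivity* of the game, the largest ratio between a displacement of the equilibrium and the change of payoffs that causes it. In the worst case the sensitivity is exponentially large or infinite. Such instances rely on finely tuned payoffs, so we ask what remains of them after a small random perturbation [22]. We answer this for all monotone games. This class contains network zero-sum games, convex-concave saddle problems, quantum zero-sum games and stable population games [11].

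**Our results** The main result is Theorem 3.1. Let a monotone game on a compact convex set $X$ receive Gaussian bonuses of standard deviation $\sigma$. Then its sensitivity $K$ satisfies
$$\Pr[K>\lambda]\le C_0\,\frac{w(X)}{\sigma\lambda}\qquad\text{for all }\lambda>0,$$
where $C_0$ is an absolute constant and $w(X)=\mathbb E\max_{x\in X}\langle g,x\rangle$. The estimate covers payoff changes of every size and direction at once, including those chosen after seeing the noise. The payoff field only has to be continuous. For every polytope $X$, this tail is attained asymptotically up to the constant (Theorem 3.2).

For $N$ agents with at most $m$ pure strategies each, $w(X)\le N\sqrt{2\ln m}$. The following consequences hold with probability $1-O(\delta)$ for perturbed monotone games with an $L$-Lipschitz field, where $\sigma\le L$.

* Extragradient learning converges linearly. With restarts, it reduces its distance to the equilibrium by a factor $\epsilon$ in $O(\lceil Lw(X)/(\sigma\delta)\rceil\log(1/\epsilon))$ rounds. Bounded errors in the payoffs, which may destroy monotonicity, confine its limit sets to a ball of proportional radius (Theorem 4.2).
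* On simplices, the agents find the smallest face containing the replicator limit sets in $\tilde O(LN/(\sigma\delta))$ rounds (Theorem 4.3). For zero-sum networks with bounded degrees, strategy sets and payoffs, this takes $\tilde O(N^2/(\sigma\delta))$ arithmetic operations.
* On simplices, replicator time averages approach the equilibrium in distance, at a rate that depends only polylogarithmically on $m$ (Theorem 4.1).

The theorem also covers the usual smoothed model, in which every entry of an $m\times m$ zero-sum game is perturbed. There it gives sensitivity $O(\sqrt{m\log m}/(\sigma\delta))$ (Appendix A). Up to $\sqrt{\log m}$, this is the known bound for a perturbed *linear system* [19].

Our optimality claim concerns the sensitivity. We do not prove a lower bound on the running time of all algorithms.

**A benchmark example: two fragile versions of Rock-Paper-Scissors** First, give the row agent a second copy of Rock that pays $\theta>0$ more than the first. She puts probability $1/3$ on the better copy. A payoff change of order $\theta$ sends this mass to the other copy, so the sensitivity is at least of order $1/\theta$. Here the equilibrium moves *along* the payoff change. Such jumps contribute to the divergence of the map from payoffs to equilibria, and Gaussian integration by parts bounds the average divergence by $w(X)/\sigma$.

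Second, play ordinary Rock-Paper-Scissors for stakes $\theta$. The learning dynamics cycle slowly, and the sensitivity is again at least of order $1/\theta$. Now the equilibrium moves at a *right angle* to the payoff change. This is a rotation, and it has no divergence. It comes from the same skew symmetry that produces recurrence.

Our proof shows that a monotone map cannot develop much rotation without paying for it in divergence. This controls the response to random payoff changes. Monotonicity then extends the control to all directions, and a maximal ergodic theorem extends it to all scales.

**Related Work** It is well known that error bounds give linear convergence of first-order methods [24, 25], and that restarts improve the rate [4]. Our convergence proofs follow this pattern and use the standard extragradient estimate [12, 16]. The new part is the error bound itself.

The closest earlier result is due to Anagnostides and Sandholm [3]. For two-player matrix games with Gaussian entrywise noise, they prove convergence in $\mathrm{poly}(m,1/\sigma)\log(1/\epsilon)$ iterations, with an unoptimized polynomial. Xiong [26] proves polynomial bounds for a restarted primal-dual method on random linear programs. Both arguments depend on the optimal basis of a polyhedral problem. Friedlander [10] bounds the stability radius of a perturbed linear objective over a 0/1 polytope in terms of a width parameter. That setting has no interaction, and hence no rotation.

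Monotone maps are differentiable almost everywhere [15, 1], and Theorem 3.1 is a global, quantitative counterpart of this fact. For gradients of convex functions, estimates of this type come from the Alexandrov–Bakelman–Pucci method [6], which needs a potential. We use instead the identity behind Korn's inequality, together with Burkholder's idea of differential subordination [5]. See [8] for martingale methods in Korn inequalities. Korn's inequality fails in $L^1$ [17], so we work with tail bounds. The passage to all scales adapts Cotlar's argument [23]. Semigroup maximal functions were used for Lipschitz estimates in Gaussian space in [2].

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $g$ denotes a standard Gaussian vector in $\mathbb R^n$, and $\gamma$ denotes its law.

**2.1 Monotone games** Agent $i\in\{1,\dots,N\}$ chooses a point of a compact convex set $X_i$. Let $X=\prod_iX_i\subset\mathbb R^n$, which we assume is not a single point. The *payoff field* is a continuous map $u:X\to\mathbb R^n$ whose $i$-th block lists the marginal payoffs of agent $i$. The game is *monotone* if
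$$\langle u(x)-u(x'),x-x'\rangle\le0\qquad\text{for all }x,x'\in X.$$
A profile $q$ is an *equilibrium* if $\langle u(q),x-q\rangle\le0$ for all $x\in X$. Every continuous field has an equilibrium, by Brouwer's theorem applied to $x\mapsto\Pi(x+u(x))$, where $\Pi$ is the projection onto $X$. Section 3 does not use the product structure of $X$.

In a *simplex game*, $X_i=\Delta(S_i)$ is the set of mixed strategies over a finite set $S_i$, and we put $m=\max_i|S_i|$. A *network zero-sum game* is a simplex game with $u(x)=Ax$, where $A$ is skew-symmetric and its blocks $A^{ij}$ are the payoff matrices on the edges of a graph. It is monotone. Every separable zero-sum game has this form up to additive constants [7].

**2.2 Bonuses and sensitivity** For $b\in\mathbb R^n$, let $u_b=u+b$, and let $E(b)$ be the set of equilibria of $u_b$. The *$\sigma$-perturbed game* has $b=\sigma g$. In a network zero-sum game, each bonus can be charged to a neighbor without changing that neighbor's incentives, so the game stays zero-sum.

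Adding two equilibrium conditions and using monotonicity gives
$$\langle x-x',b-b'\rangle\ge0\qquad\text{for }x\in E(b),\ x'\in E(b').\tag{2.1}$$
We call a map $f:\mathbb R^n\to X$ *increasing* if $\langle f(y)-f(y'),y-y'\rangle\ge0$ for all $y,y'$. By (2.1), every selection of equilibria is increasing.

DEFINITION 2.1. *The sensitivity $K(b)\in[0,\infty]$ is the least constant such that*
$$|x'-x|\le K(b)\,|r|\qquad\text{for all }r\in\mathbb R^n,\ x\in E(b),\ x'\in E(b+r).$$
*It is $\infty$ if there is no such constant.*

Taking $r=0$ shows that finite sensitivity implies a unique equilibrium. We then denote it by $q$.

**2.3 Gaussian width** Put
$$w(X)=\mathbb E\max_{x\in X}\langle g,x\rangle,\qquad \|p\|_X=\max_{x,x'\in X}\langle p,x-x'\rangle .$$
Then $\mathbb E\|g\|_X=2w(X)$. Comparison with a segment gives $\operatorname{diam}X\le\sqrt{2\pi}\,w(X)$. Width is additive over products, and $w(\Delta(S))\le\sqrt{2\ln|S|}$.

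**2.4 Dynamics and persistence** In a simplex game with a Lipschitz field, the *replicator dynamic* is
$$\dot x_a=x_a\Big(u_b(x)_a-\sum_{a'\in S_i}x_{a'}u_b(x)_{a'}\Big),\qquad a\in S_i .$$
Let $D_{\rm KL}$ be the sum of the agents' K-L divergences. Along an interior orbit, for every $z\in X$,
$$\frac d{dt}D_{\rm KL}(z\|x)=\langle u_b(x),x-z\rangle\le\langle u_b(z),x-z\rangle .\tag{2.2}$$

For an $L$-Lipschitz field on any $X$, *extragradient learning* with step $\eta=1/(2L)$ is
$$y_k=\Pi(x_k+\eta v_k),\qquad x_{k+1}=\Pi(x_k+\eta v_k').$$
Here $v_k$ and $v'_k$ are the observed values of $u_b(x_k)$ and $u_b(y_k)$. The feedback has *error $\beta$* if each observation is within distance $\beta$ of the true value. The *restarted* version runs in epochs of $T$ rounds, and starts each new epoch at the average of the previous epoch's points $y_k$. Since $X$ is a product, each agent uses only her own payoffs.

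Following [18], a feature $\mathcal F:X\to\mathbb R$ is *$[\alpha,\alpha']$-persistent* if, along every trajectory, its lower limit is at least $\alpha$ and its upper limit is at most $\alpha'$. For the replicator dynamic we consider interior trajectories.

**2.5 The maximal ergodic theorem** The Ornstein–Uhlenbeck semigroup is
$$P_t\phi(z)=\mathbb E\,\phi(e^{-t}z+R_tg),\qquad R_t=\sqrt{1-e^{-2t}} .$$
It is a Markov semigroup that preserves $\gamma$, so Hopf's theorem applies to it.

THEOREM 2.1. [13] *For nonnegative $\phi\in L^1(\gamma)$, let $\phi^*=\sup_{T>0}\frac1T\int_0^TP_t\phi\,dt$. Then $\gamma\{\phi^*>s\}\le s^{-1}\int\phi\,d\gamma$ for all $s>0$.*

## 3 Geometry of Equilibrium Sensitivity

THEOREM 3.1. *Let $u$ be a continuous monotone payoff field on a compact convex set $X\subset\mathbb R^n$. For all $\sigma,\lambda>0$,*
$$\Pr[K(\sigma g)>\lambda]\le C_0\,\frac{w(X)}{\sigma\lambda},\qquad C_0=2\cdot10^4 .$$

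We prove the theorem through three lemmas. In all three, $f:\mathbb R^n\to X$ is increasing and smooth, with bounded derivatives of every order. Given a center $c\in\mathbb R^n$ and a scale $R>0$, we write
$$Y=c+Rg,\qquad \mu=\mathbb Ef(Y),\qquad J=\mathbb E\nabla f(Y).\tag{3.1}$$
The trace of $J$ is the average divergence of $f$ at this center and scale. The first lemma shows that it controls the fluctuations of the whole Jacobian, rotation included.

LEMMA 3.1. *For every $\Lambda>0$, each of the events*
$$\|\nabla f(Y)-J\|_F>\Lambda,\qquad |f(Y)-\mu-RJg|>R\Lambda$$
*has probability at most $10\operatorname{tr}J/\Lambda$.*

*Proof.* Put $h=\operatorname{tr}J$. We may assume $h<\Lambda$. Realize $Y$ as $B_{R^2}$, where $B$ is a Brownian motion started at $c$. For $0\le t\le R^2$, let
$$F(t,y)=\mathbb Ef\big(y+\sqrt{R^2-t}\,g\big),\qquad \Sigma_{ij}=\tfrac12(\partial_jF_i+\partial_iF_j).$$
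Each $F(t,\cdot)$ is increasing, so $\Sigma$ is positive semidefinite. The function $F$ and its derivatives solve the backward heat equation. Hence
$$F(t,B_t),\qquad J_t=\nabla F(t,B_t),\qquad \Sigma_t=\Sigma(t,B_t),\qquad h_t=\operatorname{tr}\Sigma_t$$
are bounded continuous martingales, with $J_0=J$ and $h_0=h$.

Let $\tau$ be the first time at which $h_t=\Lambda$, or $R^2$ if there is none. Since $h_t\ge0$, optional stopping gives $\Pr[\tau<R^2]\le h/\Lambda$. Positive semidefiniteness gives $\|\Sigma_\tau\|_F\le h_\tau\le\Lambda$. Therefore
$$\mathbb E\|\Sigma_\tau-\Sigma_0\|_F^2\le\mathbb E\|\Sigma_\tau\|_F^2\le\Lambda\,\mathbb Eh_\tau=\Lambda h .$$

The derivatives of $\Sigma$ determine all second derivatives of $F$:
$$\partial_k\partial_jF_i=\partial_k\Sigma_{ij}+\partial_j\Sigma_{ik}-\partial_i\Sigma_{jk}.$$
So $\sum_{ijk}(\partial_k\partial_jF_i)^2\le9\sum_{ijk}(\partial_k\Sigma_{ij})^2$ pointwise. These two sums are the rates of quadratic variation of $J_t$ and $\Sigma_t$. By Itô's isometry,
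$$\mathbb E\|J_{t\wedge\tau}-J\|_F^2\le9\Lambda h\qquad(0\le t\le R^2).$$
Applying the isometry again,
$$\mathbb E\,|F(\tau,B_\tau)-\mu-J(B_\tau-c)|^2=\mathbb E\int_0^\tau\|J_t-J\|_F^2\,dt\le9R^2\Lambda h .$$
On the event $\tau=R^2$, the stopped quantities are those in the statement. Chebyshev's inequality now bounds each probability by $h/\Lambda+9h/\Lambda$. $\square$

Next we pass from random displacements to arbitrary ones. The additional shift $p$ will absorb the drift of the Ornstein–Uhlenbeck semigroup. Measuring it by $\|p\|_X$ keeps the dimension out of the estimate.

LEMMA 3.2. *Let $H>0$ satisfy $\operatorname{tr}J\le H$. For all $p\in\mathbb R^n$ and all $r$ with $|r|\le R/4$,*
$$|f(c+p+r)-\mu|\le180RH+4R\|J\|_F+4\|p\|_X/R .$$

*Proof.* Put $\psi(g)=f(c+Rg)-\mu$ and $v=f(c+p+r)-\mu$. Gaussian integration by parts gives $\mathbb E\langle\psi(g),g\rangle=R\operatorname{tr}J\le RH$.

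For all $g,g'$ we have $\langle\psi(g)-\psi(g'),g-g'\rangle\ge0$. Average this over a standard Gaussian $g'$. Both $g'$ and $\psi(g')$ have mean zero, so
$$\langle\psi(g),g\rangle+RH\ge0\qquad\text{for every }g.$$
This nonnegative variable has mean at most $2RH$. By Markov's inequality, $\langle\psi(g),g\rangle\le20RH$ except with probability $1/10$.

By Lemma 3.1, $|\psi(g)-RJg|\le100RH$ except with probability $1/10$. By Chebyshev's inequality, $|Jg|\le4\|J\|_F$ except with probability $1/16$. These three exceptions have total probability below $0.27$, whereas $\langle v,g\rangle\ge|v|/2$ has probability above $0.3$. So some $g$ satisfies
$$\langle\psi(g),g\rangle\le20RH,\qquad|\psi(g)|\le100RH+4R\|J\|_F,\qquad\langle v,g\rangle\ge|v|/2 .$$

Since $f$ is increasing, $\langle\psi(g)-v,\,Rg-r-p\rangle\ge0$. The vector $\psi(g)-v$ is a difference of two points of $X$. It follows that
$$\frac R2|v|\le20R^2H+\frac R4\big(|\psi(g)|+|v|\big)+\|p\|_X .$$
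Thus $|v|\le80RH+|\psi(g)|+4\|p\|_X/R$, which gives the claim. $\square$

To use Lemma 3.2 we need bounds on $\operatorname{tr}J$ and $\|J\|_F$ at infinitely many scales. One application of the maximal theorem provides both.

LEMMA 3.3. *Let $\Lambda\ge w(X)$. For all $z$ outside a set of $\gamma$-measure at most $62\,w(X)/\Lambda$,*
$$|f(z+r)-f(z)|\le320\Lambda|r|\qquad\text{for all }r\in\mathbb R^n.$$

*Proof.* Write $w=w(X)$, and let $\bar J=\mathbb E\nabla f(g)=\mathbb E[f(g)g^{\mathrm T}]$. For every orthogonal matrix $O$,
$$\operatorname{tr}(O^{\mathrm T}\bar J)=\mathbb E\langle f(g),Og\rangle\le w .$$
So the singular values of $\bar J$ sum to at most $w$. In particular $\operatorname{tr}\bar J\le w$ and $\|\bar J\|_F\le w\le\Lambda$. By Lemma 3.1 with $c=0$ and $R=1$, the set
$$U=\{y:\|\nabla f(y)\|_F>2\Lambda\}$$
has $\gamma(U)\le10w/\Lambda$. Define
$$\phi=\mathbf 1_U+\frac{10}\Lambda\operatorname{div}f .$$
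This function is nonnegative, and its mean is at most $20w/\Lambda$. By Theorem 2.1 and Markov's inequality, the conditions
$$\phi^*(z)\le1/3,\qquad\|z\|_X\le\Lambda$$
hold outside a set of measure at most $60w/\Lambda+2w/\Lambda$. Fix a point $z$ that satisfies them.

If $|r|\ge1/4$, the claim follows from $\operatorname{diam}X\le3\Lambda$. So let $0<|r|<1/4$, and choose $T$ with $R_{T/2}=4|r|$. The average of $P_t\phi(z)$ over $[T/2,T]$ is at most $2/3$. Pick $t$ in this interval with $P_t\phi(z)\le2/3$. Use (3.1) with $c=e^{-t}z$ and $R=R_t$. Then $4|r|\le R\le4\sqrt2\,|r|$, and
$$\Pr[Y\in U]+\frac{10\operatorname{tr}J}\Lambda=P_t\phi(z)\le\frac23 .\tag{3.2}$$

This gives $\operatorname{tr}J\le\Lambda/15$. It also bounds $J$ itself. By Lemma 3.1 and (3.2), with positive probability we have both $Y\notin U$ and $\|\nabla f(Y)-J\|_F\le\Lambda$. Hence $\|J\|_F\le3\Lambda$.

Finally, $z=c+p$ with $p=(1-e^{-t})z$. Since $1-e^{-t}\le R^2$, we have $\|p\|_X\le R^2\Lambda$. By Lemma 3.2, both $f(z)$ and $f(z+r)$ lie within $(12+12+4)R\Lambda$ of $\mu$. Their distance is therefore at most $56\cdot4\sqrt2\,\Lambda|r|\le320\Lambda|r|$. $\square$

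*Proof of Theorem 3.1.* Put $\Lambda=\sigma\lambda/320$. If $\Lambda<w(X)$, there is nothing to prove. Let $f(z)$ be the lexicographically smallest point of $E(\sigma z)$. The correspondence $E$ has a closed graph, so $f$ is Borel. It is increasing by (2.1).

The maps $f_k(z)=\mathbb Ef(z+g/k)$ are increasing and take values in $X$. They are smooth with bounded derivatives, and they converge to $f$ on a set $\Omega$ of full measure. By Fatou's lemma, the points $z\in\Omega$ at which the conclusion of Lemma 3.3 holds for infinitely many $f_k$ have measure at least $1-62w(X)/\Lambda$. For such a point $z$,
$$|f(y)-f(z)|\le320\Lambda|y-z|\qquad\text{for all }y\in\Omega .$$

It remains to include all bonuses and all equilibria. Let $x'\in E(\sigma z')$, and suppose that $v=x'-f(z)$ is nonzero. Since $\Omega$ is dense, we can choose points $y_j=z'+\epsilon_je_j\in\Omega$ with $\epsilon_j\downarrow0$ and unit vectors $e_j\to v/|v|$. By (2.1), $\langle f(y_j)-x',e_j\rangle\ge0$. Hence
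$$\langle v,e_j\rangle\le\langle f(y_j)-f(z),e_j\rangle\le320\Lambda|y_j-z| .$$
In the limit, $|x'-f(z)|\le\lambda|\sigma z'-\sigma z|$. The case $z'=z$ shows that $E(\sigma z)=\{f(z)\}$. Thus $K(\sigma z)\le\lambda$. Since $62\cdot320\le C_0$, the theorem follows. $\square$

**3.1 Tightness** The Gaussian width is the correct parameter for every polyhedral strategy space. The proof is in Appendix B.

THEOREM 3.2. *Let $X$ be a polytope and let $u=0$. Then*
$$\liminf_{\lambda\to\infty}\ \lambda\Pr[K(\sigma g)>\lambda]\ge 2w(X)/\sigma .$$
*If $X$ is the strategy space of $N$ agents with two strategies each, then also $K(\sigma g)\ge N/\sigma$ with probability at least $1/2$.*

## 4 Dynamics and Optimization

In this section the game is monotone. Fix $\delta\in(0,1)$ and put
$$\kappa=\frac{C_0\,w(X)}{\sigma\delta}.$$
By Theorem 3.1, the $\sigma$-perturbed game has $K(b)\le\kappa$ with probability at least $1-\delta$. On this event, regret bounds become distance bounds.

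LEMMA 4.1. *Suppose $K(b)\le\kappa$. For every $x\in X$ there is $z\in X$ with $|z-q|\le|x-q|$ and*
$$|x-q|^2\le4\kappa\,\langle u_b(z),z-x\rangle .$$

*Proof.* Let $z$ be an equilibrium of the field $y\mapsto u_b(y)-(y-x)/\kappa$. Then $z\in E(b+(x-z)/\kappa)$. So $|z-q|\le|z-x|$, and hence $|x-q|\le2|z-x|$. Testing the equilibrium condition at $x$ gives $|z-x|^2\le\kappa\langle u_b(z),z-x\rangle$, which proves the displayed bound. Testing it at $q$ gives
$$\langle z-x,z-q\rangle\le\kappa\langle u_b(z),z-q\rangle\le\kappa\langle u_b(q),z-q\rangle\le0 .$$
Thus $|z-q|^2\le\langle x-q,z-q\rangle$, and so $|z-q|\le|x-q|$. $\square$

The first application is to the replicator dynamic, whose orbits may cycle forever.

THEOREM 4.1. *Consider a simplex game with a Lipschitz field and $K(b)\le\kappa$. Let $\bar x(t)$ be the average over $[0,t]$ of the replicator orbit that starts from uniform play. Then*
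$$|\bar x(t)-q|^2\le\frac{4\kappa N\ln m}t=O\Big(\frac{N^2\log^{3/2}m}{\sigma\delta\,t}\Big).$$

*Proof.* Integrating (2.2) gives $t\langle u_b(z),z-\bar x(t)\rangle\le D_{\rm KL}(z\|x(0))\le N\ln m$ for every $z\in X$. Now apply Lemma 4.1. $\square$

When the dynamics can be chosen, the rate becomes linear. The proof of the next theorem is in Appendix C.

THEOREM 4.2. *Suppose that $u$ is $L$-Lipschitz and $K(b)\le\kappa$.*

*(a) With exact feedback, extragradient learning satisfies*
$$|x_{k+1}-q|^2\le\Big(1-\frac1{2(1+3L\kappa)^2}\Big)|x_k-q|^2 .$$

*(b) Restart it every $T=\lceil256L\kappa\rceil$ rounds, and put $\ell=\eta T\le128\kappa+1/(2L)$. If the feedback has error $\beta$, then every point played in epoch $j=0,1,\dots$ is within distance*
$$2^{1-j}\operatorname{diam}X+8\ell\beta$$
*of $q$.*

The errors in (b) may be adversarial. For example, the agents may really be playing a general-sum game whose field is uniformly within $\beta$ of $u_b$. However complicated the resulting limit sets are, they lie in the ball of radius $8\ell\beta$ around $q$. So every 1-Lipschitz feature $\mathcal F$ is $[\mathcal F(q)-8\ell\beta,\ \mathcal F(q)+8\ell\beta]$-persistent.

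We now return to the relaxation of [18]. Part (a) below applies their Lyapunov argument to perturbed monotone games. Part (b) replaces their linear programs by learning.

THEOREM 4.3. *Consider a $\sigma$-perturbed monotone simplex game with an $L$-Lipschitz field, where $\sigma\le L$. Let $W_i$ be the support of agent $i$ in the almost surely unique equilibrium $q$.*

*(a) Almost surely, the limit set of every interior replicator orbit lies in the relative interior of $\prod_i\Delta(W_i)$. In particular, no smaller face contains it.*

*(b) With probability at least $1-2\delta$, every agent $i$ can determine $W_i$ from her own payoffs after*
$$O\Big(\frac{LN\sqrt{\log m}}{\sigma\delta}\,\log\frac{Ln}{\sigma\delta}\Big)$$
*rounds of restarted extragradient learning with exact feedback.*

*Proof.* For $a\in S_i$, define the slack
$$s_a(x)=\max_{a'\in S_i}u_b(x)_{a'}-u_b(x)_a .$$
Then $s_a(q)=0$ for $a\in W_i$. We first show that, for every strategy $a$ and every $\rho\ge0$,
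$$\Pr[\,q_a=0\text{ and }s_a(q)\le\rho\,]\le\rho/\sigma .\tag{4.1}$$
We may assume $|S_i|\ge2$. Restrict the game to the face $\{x_a=0\}$. By Theorem 3.1 the restricted game almost surely has a unique equilibrium $q'$, and $q'$ does not depend on $b_a$. If $q_a=0$, then $q=q'$ and
$$s_a(q)=\max_{a'\in S_i\setminus\{a\}}u_b(q')_{a'}-u(q')_a-b_a .$$
Given the other bonuses, the event in (4.1) therefore confines $b_a$ to an interval of length $\rho$. This proves (4.1).

(a) By (4.1) with $\rho=0$, almost surely every unused strategy has positive slack at $q$. By (2.2),
$$\frac d{dt}D_{\rm KL}(q\|x)\le-\sum_as_a(q)\,x_a .$$
So for each unused strategy $a$, the function $x_a(t)$ is integrable on $[0,\infty)$. Its derivative is bounded, so it tends to zero. Also $D_{\rm KL}(q\|x(t))$ stays bounded, which keeps every coordinate in the support of $q$ away from zero.

(b) Put $\rho=\sigma\delta/n$. With probability at least $1-2\delta$, we have $K(b)\le\kappa$ and every unused strategy has slack greater than $\rho$ at $q$. Since $\operatorname{diam}X\le\sqrt{2N}$, Theorem 4.2(b) gives a point $x$ with $|x-q|<\rho/(4L)$ after $O(\log(Ln/(\sigma\delta)))$ epochs. Each slack is $2L$-Lipschitz. Hence $W_i=\{a\in S_i:s_a(x)<\rho/2\}$ for every agent $i$. $\square$

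## 5 Concluding Remarks

Recurrence and instability of equilibria both arise from the lack of strict monotonicity, but they respond differently to noise. Random bonuses leave a zero-sum game zero-sum, so its replicator orbits can still cycle. The same bonuses give it, with probability $1-\delta$, the error bound of a strongly monotone game with modulus of order $\sigma\delta/w(X)$. This makes set-valued predictions accessible to the agents themselves.

Two questions remain. The first is whether every first-order method needs about $Lw(X)/\sigma$ rounds on some perturbed game. The second is whether the theorem holds for other noise distributions, such as log-concave ones. Our proof uses Brownian motion and the Ornstein–Uhlenbeck semigroup, and it does not extend directly.

## A Applications

**A.1 Long-run payoffs in large networks** Consider a $\sigma$-perturbed network zero-sum game with $\sigma\le1$. Assume that the degrees, the sizes $|S_i|$ and the entries of $A$ are bounded by constants. Then we may take $L$ constant, and one round costs $O(N)$ arithmetic operations. By Theorem 4.3, with probability $1-2\delta$ all supports $W_i$ are found in
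$$O\Big(\frac{N^2}{\sigma\delta}\log\frac N{\sigma\delta}\Big)$$
operations. For fixed $\sigma$ and $\delta$, this is below the bound of about $N^{2.37}$ for solving one general linear program of this size [9].

After one more exchange with her neighbors, agent $i$ can compute
$$\alpha=\min_{a\in W_i}\Big(b_a+\sum_j\min_{a'\in W_j}A^{ij}_{aa'}\Big),\qquad \alpha'=\max_{a\in W_i}\Big(b_a+\sum_j\max_{a'\in W_j}A^{ij}_{aa'}\Big).$$
These are the extreme values of her payoff $\langle x_i,u_b(x)_i\rangle$ on $\prod_j\Delta(W_j)$. By Theorem 4.3(a), her payoff is $[\alpha,\alpha']$-persistent under the replicator dynamic. This gives the survival and performance estimates of [18] without a central solver.

**A.2 Perturbing every payoff entry** The usual smoothed model perturbs the payoff matrices themselves.

COROLLARY A.1. *Take a network zero-sum game without isolated agents. On each edge $\{i,j\}$, add independent $N(0,\sigma^2)$ noise to every entry of $A^{ij}$, keeping $A^{ji}=-(A^{ij})^{\mathrm T}$. The sensitivity $K$ of the resulting game, at bonus zero, satisfies*
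$$\Pr[K>\lambda]\le C_0\,\frac{N\sqrt{2m\ln m}}{\sigma\lambda}.$$

*Proof.* Let $Q_i$ be the projection onto the vectors of $\mathbb R^{S_i}$ with sum zero. Let $\sigma G$ be the noise on the edge $\{i,j\}$. The three arrays
$$Q_iGQ_j,\qquad Q_iG\mathbf 1/|S_j|,\qquad Q_jG^{\mathrm T}\mathbf 1/|S_i|$$
come from orthogonal components of $G$, so they are independent.

Adding a multiple of $\mathbf 1$ to an agent's payoff vector changes no set of equilibria. Up to such multiples and the factor $\sigma$, the first array changes the zero-sum interaction, the second is a bonus for $i$, and the negative of the third is a bonus for $j$.

Condition on the first array of every edge. The bonuses of different agents are then independent. That of agent $i$ is Gaussian with covariance $\sigma^2\sum_j|S_j|^{-1}Q_i\succeq(\sigma^2/m)Q_i$, where $j$ runs over her neighbors. Up to multiples of $\mathbf 1$, the bonus vector is thus distributed as $(\sigma/\sqrt m)g$ plus an independent vector. Condition on that vector too, and apply Theorem 3.1. $\square$

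For a two-player game with at most $m$ strategies per player, let $L$ be the spectral norm of the perturbed matrix. The proof of Theorem 4.2 works with any upper bound $\kappa$ on the sensitivity. So with probability $1-\delta$, restarted extragradient learning reaches distance $\epsilon$ from the equilibrium in
$$O\Big(\Big(1+\frac{L\sqrt{m\log m}}{\sigma\delta}\Big)\log\frac1\epsilon\Big)$$
rounds. This is the model studied in [3].

**A.3 Curved strategy spaces** In a quantum zero-sum game, each of two agents chooses a $d\times d$ density matrix, and the payoff is bilinear. The width of each strategy set is the expected top eigenvalue of a standard Gaussian Hermitian matrix, which is $O(\sqrt d)$. After a Gaussian perturbation of the linear terms, Theorem 4.2 therefore applies with $\kappa=O(\sqrt d/(\sigma\delta))$, although $X$ is not polyhedral and has dimension $2(d^2-1)$.

## B Proof of Theorem 3.2

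When $u=0$, the set $E(b)$ is the face of $X$ on which $\langle b,\cdot\rangle$ is largest. For an edge $e$, let $|e|$ be its length and $\hat e$ a unit vector along it. The set $\mathcal N_e=\{b:E(b)=e\}$ is an open cone in the hyperplane $\hat e^\perp$. Let $\theta_e$ be its standard Gaussian measure in that hyperplane. The two classical formulas for the first intrinsic volume of a polytope [21] give
$$\sum_e|e|\,\theta_e=\sqrt{2\pi}\,w(X).$$

Choose compact sets $M_e\subset\mathcal N_e$. Consider the points
$$b=b_0+s\hat e,\qquad b_0\in M_e,\quad 0<|s|<|e|/\lambda .$$
For large $\lambda$, these sets are disjoint for different edges, and $E(b)$ is an endpoint of $e$. The other endpoint belongs to $E(b_0)$. Hence $K(b)\ge|e|/|s|>\lambda$.

The component of $\sigma g$ along $\hat e$ is independent of its component in $\hat e^\perp$. It falls in the required interval with probability $(2+o(1))|e|/(\sqrt{2\pi}\,\sigma\lambda)$. Sum over the edges, let $\lambda\to\infty$, and then let each $M_e$ exhaust $\mathcal N_e$. This proves the first claim.

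For the second claim, write agent $i$'s bonus difference as $\sqrt2\,\sigma\zeta_i$, where the $\zeta_i$ are independent standard Gaussians. A change of norm $\sigma|\zeta_i|$ makes her indifferent, and so allows her to move a distance $\sqrt2$. Thus $K\ge\sqrt2/(\sigma\min_i|\zeta_i|)$. By concavity,
$$\Pr[\,|\zeta_i|\le\sqrt2/N\,]\ge\Pr[\,|\zeta_i|\le\sqrt2\,]/N\ge0.84/N .$$
So $K\ge N/\sigma$ with probability at least $1-e^{-0.84}>1/2$. $\square$

## C Proof of Theorem 4.2

Fix $z\in X$. The projections that define $x_{k+1}$ and $y_k$ give
$$2\eta\langle v_k',z-x_{k+1}\rangle\le|x_k-z|^2-|x_{k+1}-z|^2-|x_k-x_{k+1}|^2,$$
$$2\eta\langle v_k,x_{k+1}-y_k\rangle\le|x_k-x_{k+1}|^2-|y_k-x_{k+1}|^2-|x_k-y_k|^2 .$$
Since $|v_k'-v_k|\le L|x_k-y_k|+2\beta$ and $\eta L=1/2$, we also have
$$2\eta\langle v_k'-v_k,x_{k+1}-y_k\rangle\le|x_{k+1}-y_k|^2+\tfrac12|x_k-y_k|^2+8\eta^2\beta^2 .$$
Add these three inequalities, and use monotonicity and $|v_k'-u_b(y_k)|\le\beta$. The result is
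$$2\eta\langle u_b(z),z-y_k\rangle\le|x_k-z|^2-|x_{k+1}-z|^2-\tfrac12|x_k-y_k|^2+8\eta^2\beta^2+2\eta\beta|z-y_k| .\tag{C.1}$$

(a) Take $\beta=0$ and $z=q$. The left side of (C.1) is nonnegative, so
$$|x_{k+1}-q|^2\le|x_k-q|^2-\tfrac12|x_k-y_k|^2 .\tag{C.2}$$
The projection that defines $y_k$ says that $y_k\in E(b+r)$, where
$$r=u_b(x_k)-u_b(y_k)+(x_k-y_k)/\eta .$$
We have $|r|\le3L|x_k-y_k|$. Hence $|x_k-q|\le(1+3L\kappa)|x_k-y_k|$. Substituting this in (C.2) proves (a).

(b) Consider one epoch. Put $d=|x_0-q|$ and $D=d+2\ell\beta$.

We first bound the iterates. Compare round $k$ with an exact round started at the same point $x_k$. The errors change $y_k$ by at most $\eta\beta$, and $x_{k+1}$ by at most $2\eta\beta$. By (C.2), it follows that $|x_k-q|\le D$ throughout the epoch. Since $q=\Pi(q+\eta u_b(q))$, we also get
$$|y_k-q|\le\tfrac32|x_k-q|+\eta\beta\le2D .$$

Let $\bar y$ be the average of $y_0,\dots,y_{T-1}$, and let $z$ be the point that Lemma 4.1 assigns to $\bar y$. Then $|z-q|\le2D$, so $|x_0-z|\le3D$ and $|z-y_k|\le4D$. Sum (C.1) over the epoch and divide by $2\ell$. Using $\beta\le D/(2\ell)$ and $\eta\le\ell$, we obtain
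$$\langle u_b(z),z-\bar y\rangle\le\frac{9D^2}{2\ell}+4\eta\beta^2+4\beta D\le\frac{8D^2}\ell .$$
Since $\ell\ge128\kappa$, Lemma 4.1 gives $|\bar y-q|\le D/2=d/2+\ell\beta$.

By induction, epoch $j$ starts at distance $d_j\le2^{-j}\operatorname{diam}X+2\ell\beta$ from $q$. All points played in that epoch are within $2d_j+4\ell\beta\le2^{1-j}\operatorname{diam}X+8\ell\beta$ of $q$. $\square$
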